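# Uniform Recovery of ReLU Networks via Alternating Minimization Needs $dk^2$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagatap and Hegde proposed training a ReLU network with $k$ hidden neurons on $d$-dimensional Gaussian inputs by alternating between activation patterns and least squares. Their sample bound is $n=\widetilde O(dk^2)$, although the network has only $dk$ parameters. We prove that the extra factor $k$ is necessary if the method is to converge from every point of a neighborhood of constant radius. For $dk\ll n\ll dk^2$, we construct from the sample an initialization within spectral distance $O((n/dk^2)^{1/3})$ of an orthonormal teacher. From it, the first step reverses a neuron and no later step restores it. The same construction gives a near-identity residual teacher that defeats the identity initialization. We also prove a convergence theorem which shows that this radius is sharp, up to logarithms, for $n\ge dk^{5/4}$.

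## 1 Introduction

**Motivation.** Once its activation patterns are frozen, a one-hidden-layer ReLU network is linear in its weights. The alternating minimization (AM) algorithm of Jagatap and Hegde [1] solves this linear problem, recomputes the patterns, and repeats. They state linear convergence from $\widetilde O(dk^2)$ samples in two settings: dense networks initialized at a small constant relative error, and residual networks initialized at the identity.

It is natural to suspect that the second factor of $k$ is an artifact of the analysis. We show that, for guarantees that hold over a whole neighborhood, it is a property of the algorithm.

**Our contributions.** We measure neighborhoods by their radius $\gamma$ in spectral norm. This is a strong form of closeness: every neuron is within $\gamma$ of its target, and the relative Frobenius error is $O(\gamma)$. Here $\ll$ hides powers of $\log n$.

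1. *Lower bound.* If $dk\ll n\ll\gamma^3dk^2$, then with high probability AM fails from some initialization within $\gamma$ of a fixed orthonormal teacher. AM started at the identity also fails on some teacher whose residual weights have norm at most $\gamma$.
2. *Matching upper bound.* If $k^{-1/4}\le\gamma\le c$ and $n\gg\gamma^3dk^2$, then AM converges linearly for all teachers and initializations within $\gamma$ of the identity, without resampling.

At any small constant radius, the uniform sample complexity of AM is therefore $\widetilde\Theta(dk^2)$. We also show that the Frobenius hypothesis stated in [1] is not sufficient, however large $n$ is.

**Techniques.** A neuron tilted by an angle $\gamma$ leaves a linearization error of standard deviation about $\gamma^{3/2}$. The direction of the tilt has about $d$ free parameters. We use them to give this error an empirical covariance of order $\gamma^{3/2}\sqrt{d/n}$ with a function of our choice. These covariances add up over the neurons, and they reach order one when $n\asymp\gamma^3dk^2$. We choose the function so that least squares attributes it to a reversal of the first neuron. The reversal is permanent because $\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ is linear, and the network can absorb a linear function by moving its weights only $O(k^{-1/2})$.

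To follow the whole trajectory, we prove that AM contracts a combination of the spectral and Frobenius norms, uniformly over a ball of constant radius.

**Table 1.** Results for well-conditioned teachers. (S)GD denotes (stochastic) gradient descent.

| Alg. | Paper | Neighborhood | Samples | Outcome |
|---|---|---|---|---|
| SGD | [3] | spectral, constant | fresh at each step | converges |
| GD | [4] | Frobenius, $O(k^{-2})$ | $\widetilde O(dk^{10})$ | converges to statistical error |
| AM | [1] | stated: Frobenius, $\delta\sqrt k$; in their Lemma 2: spectral, $O(k^{-2})$ | $\widetilde O(dk^2)$ | see Section 3.3 |
| AM | Theorem 1 | spectral, $\gamma$ | $dk\ll n\ll\gamma^3dk^2$ | **fails** |
| AM | Theorem 2 | spectral, $\gamma\in[k^{-1/4},c]$ | $\widetilde O(\gamma^3dk^2)$ | converges |

**Comparison with prior work.** Zhong et al. [2] and Zhang et al. [4] give local upper bounds in neighborhoods that shrink polynomially with $k$. Li and Yuan [3] introduced the residual model with a spectral ball of constant radius and analyzed online SGD in it. We know of no earlier lower bound for AM in this model whose order exceeds the parameter count.

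Spurious minima with a reversed neuron were found by Safran and Shamir [5]. Arjevani and Field [6] analyzed them and computed the population Hessian spectrum at an orthonormal teacher, which reappears in our Lemma 1. The reversed configuration is thus known. What is new is that one empirical step reaches it from a point where every neuron has error $o(1)$.

The closest phenomenon occurs in rank-$r$ matrix sensing. Stöger and Zhu [7] show that a uniform spectral deviation bound needs order $r^2d$ samples, and they avoid that bound by resampling one component of the data. Our coupling uses the same kind of resampling. Their obstruction concerns a proof technique, whereas ours concerns the iterates themselves. Liu, Wang and Wu [8] exhibit sample-dependent failures of local convexity in phase retrieval with $o(d\log d)$ samples. Our result is not a hardness result for learning: other algorithms learn positive sums of ReLUs in polynomial time [9].

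**Paper organization.** Section 2 fixes the model. Section 3 contains the theorems, the construction and their consequences. Appendix A proves the uniform estimates, and Appendix B analyzes the constructed first step.

## 2 Mathematical model

**Notation.** Throughout, $2\le k\le d$, and $c,C$ denote absolute constants. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $\mathbf 1$ for the all-ones vector in $\mathbb R^k$. The columns of $W$ are $w_q$, and $\bar W$ is $W$ with its columns normalized. The Frobenius distance minimized over column permutations is $\mathrm{dist}$. Put
$$J=[e_1,\dots,e_k]\in\mathbb R^{d\times k},\qquad \mathcal B(\gamma)=\{W:\|W-J\|\le\gamma\},$$
$$\ell=\log n,\qquad \varepsilon=\ell^3\sqrt{dk/n},\qquad \|V\|_\varepsilon=\|V\|+\varepsilon\|V\|_F .$$
For $b\in\mathbb R^n$, let $\|b\|_n=\|b\|/\sqrt n$. We identify a function of $x$ with its vector of values on the sample.

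**One-hidden-layer ReLU network.** The rows $x_i$ of $X\in\mathbb R^{n\times d}$ are independent $\mathcal N(0,I_d)$ vectors. The rescaling of $X$ used in [1] does not affect the iterates. A teacher $W^*\in\mathbb R^{d\times k}$ generates the labels
$$y_i=\sum_{q=1}^k\mathrm{ReLU}(x_i^\top w_q^*).$$
With skipped connections, $W^*$ denotes the effective weights. The residual weights are then $W^*-J$, and the identity initialization is $W^0=J$.

## 3 Algorithm and Analysis

Let $s_W(x)=\operatorname{sign}(W^\top x)$, with $\operatorname{sign}0=1$. Define
$$\phi_W(x)=x(\mathbf 1+s_W(x))^\top,\qquad h_{W,V}(x)=x^\top Vs_W(x),$$
$$\mathcal L_Wb=\arg\min_V\sum_i\big(\langle\phi_W(x_i),V\rangle-b_i\big)^2 .$$
On the events used below the minimizer is unique, so $\mathcal L_W$ is linear.

> **Algorithm 1** (alternating minimization [1]). Given $X$, $y$ and $W^0$, iterate
> $$W^{t+1}=\mathcal A_{W^*}(W^t):=\mathcal L_{W^t}(2y).$$

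Since $2y_i=\langle\phi_{W^*}(x_i),W^*\rangle$, we have
$$\mathcal A_{W^*}(W)=W^*+\mathcal L_Wr,\qquad r(x)=2\sum_q|x^\top w_q^*|\,\mathbb 1\{s_W(x)_q\ne s_{W^*}(x)_q\}. \tag{1}$$

### 3.1 Algorithmic limits and guarantees

Both theorems use the following consequence of Lemmas 6 and 7 in Appendix A. There are absolute constants $\gamma_0\le1/10$ and $C_0$ with $C_0(\sqrt{\gamma_0}+\gamma_0)\le1/2$. If $\varepsilon\le\gamma_0$, then with probability at least $1-C/n$, for all $\gamma\le\gamma_0$, all $W,W^*\in\mathcal B(\gamma)$ and all vectors $a,b$,
$$\|\mathcal A_{W^*}(W)-W^*\|_\bullet\le C_0(\sqrt\gamma+\varepsilon)\|W-W^*\|_\bullet\qquad(\bullet\in\{F,\varepsilon\}), \tag{2}$$
$$\|\mathcal L_Wb\|_F\le C\|b\|_n,\qquad \|\mathcal L_W(Xa)\|_F\le C\|a\|/\sqrt k. \tag{3}$$
Let $J^\dagger$ and $W^\dagger$ be $J$ and $W^*$ with the first column negated. By reflection invariance, (2) and (3) also hold in the balls centered at $J^\dagger$, with the same probability.

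**Theorem 1.** *There are absolute constants $C_*,k_0,C$ with the following property. Suppose that $k_0\le k\le d$ and*
$$dk\,\ell^{C_*}\le n\le dk^2\,\ell^{-C_*}.$$
*Consider either of two settings:*

* *(a) dense network: $W^*=J$ and $W^0=J+H$;*
* *(b) skipped connections: $W^*=J+H$ and $W^0=J$.*

*There is an explicit matrix $H=H(X)$ with $\|H\|\le C(n/dk^2)^{1/3}$ such that, with probability at least $1-C/n$,*
$$\|w_1^t+w_1^*\|\le\tfrac1{20}\quad\text{and}\quad\mathrm{dist}(W^t,W^*)\ge1\qquad\text{for every }t\ge1 .$$

The range of $n$ is nonempty once $k$ exceeds a fixed power of $\log d$.

*Proof.* For large $C_*$ and $k_0$, we have $\varepsilon\le\gamma_0$ and $W^*\in\mathcal B(\gamma_0/2)$. Define
$$\mathcal T=\{W:\|W-W^\dagger\|_\varepsilon\le\gamma_0/2\}.$$
Every point of $\mathcal T$ is within $\gamma_0$ of $J^\dagger$. Because $\mathrm{ReLU}(z)=\mathrm{ReLU}(-z)+z$,
$$\mathcal A_{W^*}(W)=\mathcal A_{W^\dagger}(W)+2\mathcal L_W(Xw_1^*).$$
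For $W\in\mathcal T$, (2) and (3) give
$$\|\mathcal A_{W^*}(W)-W^\dagger\|_\varepsilon\le\gamma_0/4+C/\sqrt k\le\gamma_0/2. \tag{4}$$
So AM never leaves $\mathcal T$. Proposition 3 below shows that $W^1\in\mathcal T$.

In the construction, $w_1^*=e_1$, and the other teacher columns are orthogonal to $e_1$ and have norm at least one. Hence $w_1^t$ stays within $1/20$ of $-e_1$, which is at distance at least $\sqrt2$ from every teacher column. ∎

**Theorem 2.** *Let $\gamma\le\gamma_0/4$ and*
$$n\ge C\ell^6\big(dk+\gamma\,dk^{3/2}+\gamma^3dk^2\big).$$
*With probability at least $1-C/n$, simultaneously for all $W^0,W^*\in\mathcal B(\gamma)$ and all $t$,*
$$\|W^t-W^*\|_F\le2^{-t}\|W^0-W^*\|_F .$$

*Proof.* The hypothesis makes $\varepsilon$, $\varepsilon^2\gamma\sqrt k$ and $\varepsilon\gamma^{3/2}\sqrt k$ smaller than any prescribed constant. Since $\|W^0-W^*\|_\varepsilon\le2\gamma(1+\varepsilon\sqrt k)$, inequality (2) gives
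$$\|W^1-W^*\|_\varepsilon\le\gamma+2C_0\sqrt k\,(\varepsilon\gamma^{3/2}+\varepsilon^2\gamma)\le\gamma_0/2.$$
The set $\{W:\|W-W^*\|_\varepsilon\le\gamma_0/2\}$ lies in $\mathcal B(\gamma_0)$ and is invariant by (2). The Frobenius form of (2) therefore applies at every step. ∎

### 3.2 Techniques for constructing bad initializations

Let $m=\lfloor k/4\rfloor$, $Q=\{2,\dots,m+1\}$ and $d'=d-m-1$. We tilt only the neurons in $Q$. Split $X=[Z,\Xi]$, where $Z=(z_{iq})$ consists of the first $m+1$ columns. For a number $\gamma$ fixed below, define
$$A_{iq}=|z_{i1}|\operatorname{sign}(z_{iq})\,\mathbb 1\{|z_{iq}|\le\gamma\}\qquad(i\le n,\ q\in Q),$$
$$\hat A=A(A^\top A)^{-1/2},\qquad\Gamma=\hat A^\top\Xi,\qquad U=\Gamma^\top(\Gamma\Gamma^\top)^{-1/2}.$$
If $A$ is rank deficient, let $\hat A$ be a fixed matrix with orthonormal columns.

Let $H$ equal $\gamma U$ in the last $d'$ rows and the columns $Q$, and zero elsewhere. Then $\|H\|=\gamma$, and $J+H$ has orthogonal columns.

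The matrix $\Gamma$ is an $m\times d'$ standard Gaussian matrix independent of $Z$. By orthogonal invariance, $\mathbb E(\Gamma\Gamma^\top)^{1/2}=\lambda I$. Since $d'\ge\max(2m,d/2)$, we have $\lambda\asymp\sqrt d$. Let $z$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$, and put
$$\nu=\mathbb P(|z|\le\gamma),\qquad\mu=\frac{\gamma\lambda}{\sqrt{n\nu}},\qquad\kappa=\mathbb E\big[\psi(|z|/\gamma)\,\mathbb 1\{|z|\le\gamma\}\big].$$
For the dense network take $\psi(u)=u\varphi(u)$. For skipped connections take $\psi(u)=\Phi(-u)$.

For $0<\gamma\le1$ we have $\nu\asymp\kappa\asymp\gamma$. Thus $m\mu\kappa$ is continuous in $\gamma$ and has order $\gamma^{3/2}\sqrt{dk^2/n}$. We choose $\gamma$ so that
$$m\mu\kappa=1,\qquad\text{which gives}\qquad\gamma\asymp(n/dk^2)^{1/3}. \tag{5}$$

**Proposition 3.** *In both settings, $\|W^1-W^\dagger\|_\varepsilon\le\gamma_0/2$ with probability at least $1-C/n$.*

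*Proof.* Write $W=W^0$, $z_1=Xe_1$ and $\eta=\sqrt{dk/n}$. Lemmas 9 and 10 in Appendix B decompose the residual in (1) as
$$r=-2|z_1|+r^0+b,\qquad \|b\|_n+\|\mathcal L_Wr^0\|_\varepsilon\le\ell^C(\sqrt\gamma+\eta),$$
where $C$ does not depend on $C_*$.

Since $w_1=w_1^*=e_1$, we have $\langle\phi_W(x_i),W^*-W^\dagger\rangle=2z_{i1}+2|z_{i1}|$. Hence $\mathcal L_W(2|z_1|)=W^*-W^\dagger-2\mathcal L_Wz_1$. Substituting in (1) gives
$$W^1-W^\dagger=2\mathcal L_Wz_1+\mathcal L_Wr^0+\mathcal L_Wb.$$
By (3), the $\varepsilon$-norm of the right side is at most $Ck^{-1/2}+C\ell^C(\sqrt\gamma+\eta)$. Finally, $\gamma\le C\ell^{-C_*/3}$ and $\eta\le\ell^{-C_*/2}$, so it suffices to take $C_*$ and $k_0$ large. ∎

### 3.3 Sample complexity

Let $\gamma_n$ be the supremum of the radii $\gamma$ such that AM recovers $J$ from every initialization in $\mathcal B(\gamma)$. Alternatively, require that AM started at $J$ recover every teacher in $\mathcal B(\gamma)$. For $\gamma\ge k^{-1/4}$, the last term in Theorem 2 dominates. So under either definition, with high probability,
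$$\frac{c}{\ell^{6}}\Big(\frac n{dk^2}\Big)^{1/3}\le\gamma_n\le C\Big(\frac n{dk^2}\Big)^{1/3}\qquad\text{if }\ dk^{5/4}\ell^{C_*}\le n\le dk^2\ell^{-C_*}.$$

**A relative Frobenius bound is not sufficient.** Take $W^*=J$ and $W^0=J^\dagger$, so the relative error is $2/\sqrt k$. Inequality (4) uses only $k\ge k_0$ and $\varepsilon\le\gamma_0$. It shows that AM stays trapped however large $n$ is. Exchanging $J$ and $J^\dagger$ gives a teacher with residual weights of norm $2$ that defeats the identity initialization. Thus $\delta_1$ in [1, Theorem 1] cannot be a constant independent of $k$. Theorem 2 gives the stated $\widetilde O(dk^2)$ bound under a spectral hypothesis.

**The extra factor belongs to the algorithm.** By (2), once $n\ge C\ell^6dk$ the teacher is the only fixed point in $\mathcal B(\gamma_0)$. The harmful first step in Theorem 1 even reduces the Frobenius error. It fails because it moves error into one neuron and so leaves the ball.

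Suppose that after each step we clip the singular values of $W-J$ at $\gamma_0$. This is the Frobenius projection onto $\mathcal B(\gamma_0)$, so it is nonexpansive. By (2), the clipped algorithm recovers every teacher in the ball from $\widetilde O(dk)$ samples. No method can do so with $n<dk$, because the continuous map $W^*\mapsto y$ is then not injective on the ball.

## 4 Discussion

Up to logarithms, the bound $dk^2$ cannot be improved as a uniform guarantee for AM at constant radius. Three limitations remain.

* Our perturbation depends on the sample. We do not determine the sample complexity when both teacher and initialization are fixed in advance. The analogy with [7] suggests that it may be smaller.
* For $k^{-1/2}<\gamma<k^{-1/4}$, our upper and lower bounds differ by a power of $k$.
* The logarithmic exponents are not optimized, so Theorem 1 says nothing about the small widths used in the experiments of [1].

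## Appendix A. Key Lemmas

We assume $\gamma,\varepsilon\le\gamma_0$, with $\gamma_0$ sufficiently small. The constants $C$ do not depend on $\gamma_0$. The symbol $N$ denotes either the spectral or the Frobenius norm, and $\operatorname{Diag}$ extracts the diagonal part of a matrix.

We have $\mathbb Eh_{W,V}=\sqrt{2/\pi}\,\langle\bar W,V\rangle$. Put $\tilde h_{W,V}=h_{W,V}-\mathbb Eh_{W,V}$, and define operators on $\mathbb R^{d\times k}$ by
$$\mathcal C_{W,W'}V=\mathbb E[\tilde h_{W',V}\,xs_W^\top],\qquad\Sigma_WV=\mathbb E[\langle\phi_W,V\rangle\phi_W].$$
Let $\hat\Sigma_W$ be the empirical version of $\Sigma_W$. Since $h_{W,V}$ is even almost everywhere,
$$\Sigma_WV=V\mathbf 1\mathbf 1^\top+\tfrac2\pi\langle\bar W,V\rangle\bar W+\mathcal C_{W,W}V. \tag{6}$$

Define $\mathcal KV=V+\frac2\pi J\big(V^\top J-2\operatorname{Diag}(J^\top V)\big)$. This operator multiplies the diagonal and skew-symmetric parts of $J^\top V$ by $1-2/\pi$, and the off-diagonal symmetric part by $1+2/\pi$. It fixes $(I-JJ^\top)V$. So $\mathcal K$ and $\mathcal K^{-1}$ are bounded in both norms.

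**Lemma 1.** *For $W,W'\in\mathcal B(\gamma)$, we have $N(\mathcal C_{W,W'}V-\mathcal KV)\le C\gamma N(V)$.*

*Proof.* Let $a,b$ be unit vectors with $a^\top b=\rho\in(-1,1)$. Gaussian integration by parts gives
$$T(a,b):=\mathbb E[\operatorname{sign}(a^\top x)\operatorname{sign}(b^\top x)xx^\top]=\frac2\pi\Big[\arcsin(\rho)I+\frac{ab^\top+ba^\top-\rho(aa^\top+bb^\top)}{\sqrt{1-\rho^2}}\Big].$$
Also $T(a,a)=I$. Let $a_p,b_q$ be the columns of $\bar W,\bar W'$. Both matrices are within $C\gamma$ of $J$. Column $p$ of $\mathcal C_{W,W'}V$ is
$$\sum_q\big(T(a_p,b_q)-\tfrac2\pi a_pb_q^\top\big)v_q.$$
Put $Y=\bar W^\top V$ and $\Lambda=\operatorname{Diag}(\bar W'^\top V)$. Call a matrix negligible if its $N$-norm is at most $C\gamma N(V)$.

*Terms with $q=p$.* At an angle $\theta\le C\gamma$,
$$T(a,b)=\Big(1-\frac{2\theta}\pi\Big)I+\frac2\pi\Big[\tan\tfrac\theta2\,(aa^\top+bb^\top)-\frac{(a-b)(a-b)^\top}{\sin\theta}\Big].$$
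The bracket contributes $\bar W\Lambda_1+\bar W'\Lambda_2+(\bar W-\bar W')\Lambda_3$, with each $\Lambda_j$ diagonal. The $p$-th entries of $\Lambda_1,\Lambda_2$ are $O(\gamma\|v_p\|)$, and that of $\Lambda_3$ is $O(\|v_p\|)$. This contribution is negligible. So the terms with $q=p$ give $V-\frac2\pi\bar W\Lambda$ plus a negligible matrix.

*Terms with $q\ne p$.* Let $R$ be the off-diagonal part of $\bar W^\top\bar W'$, so $\|R\|\le C\gamma$. Define entrywise
$$R_1=\arcsin R,\qquad R_2=(1-R^2)^{-1/2}-1,\qquad R_3=R(1-R^2)^{-1/2}.$$
Schur's inequality for the entrywise product, $N(A\circ B)\le\|A\|N(B)$, applied to the power series gives $\|R_j\|\le C\gamma$. The terms sum to $2/\pi$ times
$$\bar W'(Y-\operatorname{Diag}Y)^\top+VR_1^\top+\bar W\operatorname{diag}(R_2\Lambda\mathbf 1)+\bar W'(R_2\circ Y)^\top-\bar W\operatorname{Diag}(R_3Y^\top)-\bar W'\Lambda R_3^\top .$$
All but the first are negligible. For the third, use that $R_2$ is nonnegative with row and column sums $O(\gamma^2)$. Replacing $\bar W,\bar W'$ by $J$ in the surviving terms gives $\mathcal KV$. ∎

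By (6) and Lemma 1, for $W\in\mathcal B(\gamma_0)$,
$$\langle V,\Sigma_WV\rangle\ge\|V\mathbf 1\|^2+\tfrac2\pi\langle\bar W,V\rangle^2+\tfrac14\|V\|_F^2. \tag{7}$$
Let $\Pi=I_k-\mathbf 1\mathbf 1^\top/k$. Then $\langle\bar W,J\Pi\rangle\ge(1-C\gamma_0)(k-1)\ge k/4$.

**Lemma 2.** *For $W\in\mathcal B(\gamma_0)$, we have $N(\Sigma_W^{-1}M)\le CN(M)$.*

*Proof.* Inequality (7) gives the Frobenius case, and also $\|\Sigma_W^{-1}\bar W\|_F\le C$.

Let $\|M\|=1$. Put $V=(\mathcal K^{-1}M-tJ)\Pi$, with $t$ chosen so that $\langle\bar W,V\rangle=0$. Then $|t|\le C$, $\|V\|\le C$ and $V\mathbf 1=0$. The matrix $V'=\mathcal K^{-1}M-tJ-V$ has rank at most one, so $\|V'\|_F\le C$. By (6) and Lemma 1,
$$\Sigma_WV=M-t(1-\tfrac2\pi)\bar W-\mathcal KV'+M',\qquad\|M'\|\le C\gamma_0.$$
Apply $\Sigma_W^{-1}$ to both sides. Its spectral-to-spectral operator norm $\alpha$ then satisfies $\alpha\le C+C\gamma_0\alpha$, so $\alpha\le2C$. ∎

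The next lemma uses three standard inequalities, for $p\ge2$.

* If $\mathbb Ee^{\langle b,\xi\rangle}\le e^{C\|b\|^2}$ for all $b$, then $\big\|\|M\xi\|\big\|_{L^p}\le C'(\|M\|_F+\sqrt p\|M\|)$ [10]. We call such a vector subgaussian.
* For a smooth function $F$ of a standard Gaussian vector, $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\|\|\nabla F\|\big\|_{L^p}$ [11].
* For independent $\xi_i$ with independent copies $\xi_i'$, $\|\sum_{i\ne j}f_{ij}(\xi_i,\xi_j)\|_{L^p}\le C\|\sum_{i\ne j}f_{ij}(\xi_i,\xi'_j)\|_{L^p}$ [12].

**Lemma 3.** *For $W\in\mathcal B(1/5)$, $\|V\|_F\le1$, $p\ge2$ and $L\ge1$,*
$$\|\tilde h_{W,V}\|_{L^p}\le C(\sqrt p+p\|V\|),\qquad\big\|\tilde h_{W,V}\,\mathbb 1\{\|V^\top x\|\le L\}\big\|_{L^p}\le CL\sqrt p.$$

*Proof.* Let $K=W(W^\top W)^{-1}$, so $\|K\|^2<2$. Write $x=x'+K\omega$ with independent $\omega\sim\mathcal N(0,I_k/2)$ and $x'\sim\mathcal N(0,I-KK^\top/2)$. Given $x'$, the coordinates of $s=s_W(x)$ are independent, with mean $\bar s=\operatorname{erf}(W^\top x')$. Gaussian concentration and Hoeffding's lemma show that $\bar s$ and $s$ are subgaussian. With $s'=s-\bar s$ and $M=K^\top V$,
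$$h_{W,V}=x^\top V\bar s+x'^\top Vs'+\omega^\top Ms'.$$

The first term has gradient of norm at most $C(\|V\bar s\|+\|V^\top x\|)$. Given $x'$, the second is centered and subgaussian at scale $\|V^\top x'\|$.

For the third, let $M_0=M-\operatorname{Diag}M$. Decoupling conditionally on $x'$ bounds the $L^p$ norm of $\omega^\top M_0s'$ by $C\sqrt p\,\big\|\|M_0^\top\omega\|\big\|_{L^p}$. The diagonal part is conditionally subgaussian at scale $C$ around $\frac12\sum_qM_{qq}\operatorname{erf}'(w_q^\top x')$, which is a $C$-Lipschitz function of $x'$. The first bound now follows from the inequalities listed above.

For the second bound, let $P$ project onto the right singular vectors of $V$ with singular value above $p^{-1/2}$. Its rank is at most $p$, and
$$h_{W,V}=h_{W,V(I-P)}+\langle V^\top x,Ps\rangle.$$
After centering, the first summand has $L^p$ norm at most $C\sqrt p$. Also $\big\|\|Ps\|\big\|_{L^p}\le C\sqrt p$. So the second summand has mean $O(\sqrt p)$, and on the stated event it has $L^p$ norm at most $CL\sqrt p$. ∎

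Let $\mathcal F$ be the class of functions
$$a_0+a^\top x+\tilde h_{W,V}+\tilde h_{W',V'},\qquad W,W'\in\mathcal B(1/10),\quad |a_0|,\|a\|,\|V\|_F,\|V'\|_F\le1.$$
The usual bound on the norm of a Gaussian matrix and a union bound show that, with probability at least $1-1/n$, all row submatrices of $X$ satisfy
$$\|X_T\|^2\le C_1(d+|T|\ell)\qquad(T\subseteq[n]). \tag{8}$$

**Lemma 4.** *With probability at least $1-C/n$, every $f\in\mathcal F$ satisfies*
$$\sum_if(x_i)^2\,\mathbb 1\{|f(x_i)|>C\ell\}\le Cdk\ell^2.$$

*Proof.* It suffices to bound $\sum_i(|f(x_i)|-C\ell)_+^2$ for each summand of $f$ separately. For $\|V\|_F\le1$, let $T(V)=\{i:\|V^\top x_i\|^2>2C_1\ell\}$. Applying (8) to this set and absorbing the term $C_1|T(V)|\ell$ gives
$$\sum_{i\in T(V)}\|V^\top x_i\|^2\le2C_1d. \tag{9}$$
This handles linear functions.

For $h_{W,V}$, introduce the difference quotients
$$F^\pm=\pm10\big(\|(W\pm V/10)^\top x\|_1-\|W^\top x\|_1\big)=\int_0^1h_{W\pm uV/10,V}\,du.$$
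Convexity gives $F^-\le h_{W,V}\le F^+$, and the three means differ by $O(1)$. It is therefore enough to treat $F=F^\pm-\mathbb EF^\pm$.

The value $F(x_i)$ is $C\sqrt k(1+\|x_i\|)$-Lipschitz in $(W,V)$. On the event (8), passing to a Frobenius $1/n$-net of size $n^{Cdk}$ changes it by $O(1)$.

Fix a point of the net. Since $|F(x)|\le\sqrt k(1+\|V^\top x\|)$, the indices in $T(V)$ contribute $O(dk)$ by (9). For the other indices put $Y=F\,\mathbb 1\{\|V^\top x\|^2\le2C_1\ell\}$. Lemma 3 gives $\mathbb Ee^{Y^2/(C_2\ell)}\le2$. Hence
$$\mathbb E\exp\big((|Y|-\sqrt{C_2}\,\ell)_+^2/(C_2\ell)\big)\le1+2/n.$$
So $\sum_i(|Y(x_i)|-\sqrt{C_2}\ell)_+^2$ exceeds $C_2\ell u$ with probability at most $e^{2-u}$. Take $u=Cdk\ell$ and a union bound over the net. ∎

**Lemma 5.** *With probability at least $1-C/n$, for all $f,g\in\mathcal F$,*
$$\Big|\frac1n\sum_if(x_i)g(x_i)-\mathbb Efg\Big|\le C(\varepsilon\|g\|_{L^2}+\varepsilon^2).$$

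*Proof.* By Warren's bound [13], $M$ polynomials of degree at most two in $p$ variables have at most $(CM)^p$ sign patterns. On $2n$ points, the four matrices that determine the signs in $f$ and $g$ therefore produce at most $n^{Cdk}$ patterns. Once these are fixed, $\pm fg-t$ is quadratic in $O(dk)$ parameters. So the sets $\{\pm fg>t\}$ cut out at most $n^{Cdk}$ subsets of $2n$ points.

The relative Vapnik–Chervonenkis inequality [14, Theorem 5.1] now gives, with probability at least $1-1/n$ and for all these sets $E$,
$$|\mathbb P_n(E)-\mathbb P(E)|\le2\sqrt{\alpha\mathbb P(E)}+4\alpha,\qquad\alpha=Cdk\ell/n,$$
where $\mathbb P_n$ is the empirical measure.

Clip $fg$ at $\pm L^2$, where $L=C\ell$. The pointwise change is at most $f^2\mathbb 1\{|f|>L\}+g^2\mathbb 1\{|g|>L\}$. Its empirical mean is $O(dk\ell^2/n)$ by Lemma 4, and its expectation is $O(1/n)$ by Lemma 3.

Lemma 3 also gives $\|fg\|_{L^2}\le v:=L\|g\|_{L^2}+1/n$. Integrating over level sets bounds the deviation of the clipped product by
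$$C\int_0^{L^2}\big(\sqrt\alpha\min(1,v/t)+\alpha\big)\,dt\le C(\sqrt\alpha\,\ell v+\alpha\ell^2)\le C(\varepsilon\|g\|_{L^2}+\varepsilon^2).\qquad∎$$

**Lemma 6.** *On the event of Lemma 5, for every $W\in\mathcal B(\gamma_0)$, the operator $\hat\Sigma_W$ is invertible, (3) holds, and:*

1. $\|\hat\Sigma_W^{-1}(a\mathbf 1^\top+M)\|_\varepsilon\le C(\|a\|+\|M\|_\varepsilon)$ *for all $a$ and $M$;*
2. $\|\mathcal L_Wf-\Sigma_W^{-1}\mathbb E[f\phi_W]\|_F\le C(\varepsilon\|f\|_{L^2}+\varepsilon^2)$ *for all $f\in\mathcal F$;*
3. *the constant function $1$ satisfies $\|\mathcal L_W1\|_F\le C/\sqrt k$ and $\|\mathcal L_W1\|_\varepsilon\le C(1/k+\varepsilon/\sqrt k)$.*

*Proof.* If $\langle V,\Sigma_WV\rangle\le1$, then $\frac12\langle\phi_W,V\rangle\in\mathcal F$ by (7). Lemma 5 therefore gives
$$\hat\Sigma_W^{-1}=\Sigma_W^{-1/2}(I+\mathcal R)\Sigma_W^{-1/2},\qquad\|\mathcal R\|_{F\to F}\le C\varepsilon. \tag{10}$$
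In particular $\hat\Sigma_W\succeq cI$, which proves the first part of (3). Item 1 follows from (10), Lemma 2 and the bound $\|\Sigma_W^{-1/2}(a\mathbf 1^\top)\|_F\le\|a\|$ implied by (7).

For item 2, write $\mathcal L_Wf=\hat\Sigma_W^{-1}\frac1n\sum_if(x_i)\phi_W(x_i)$. By Lemma 5, the deviation of this average from its mean has Frobenius norm $O(\varepsilon\|f\|_{L^2}+\varepsilon^2)$ after $\Sigma_W^{-1/2}$ is applied. Also $\|\Sigma_W^{-1/2}\mathbb E[f\phi_W]\|_F\le\|f\|_{L^2}$. Now use (10).

For item 3, let $V=J\Pi/\mathbb Eh_{W,J\Pi}$, so that $\|V\|\le C/k$. Then $\langle\phi_W,V\rangle=1+\tilde h_{W,V}$, and hence $\mathcal L_W1=V-\mathcal L_W\tilde h_{W,V}$. Item 2 and Lemmas 1 and 2 give $N(\mathcal L_W1)\le CN(V)+C\varepsilon\|V\|_F$.

Finally let $V=a\mathbf 1^\top/k$, so that $\mathcal L_W(Xa)=V-\mathcal L_Wh_{W,V}$. Both $\|V\|_F$ and $|\mathbb Eh_{W,V}|$ are $O(\|a\|/\sqrt k)$. By Lemmas 3 and 5, so is $\|h_{W,V}\|_n$. This proves the second part of (3). ∎

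**Lemma 7.** *On the same event, (2) holds.*

*Proof.* Put $D=W^*-W$ and $W_u=W+uD$. At every $x$,
$$r=\|W^{*\top}x\|_1-\|W^\top x\|_1-h_{W,D}=\int_0^1(h_{W_u,D}-h_{W,D})\,du.$$
Thus $r=\mathbb Er+\int_0^1f_u\,du$, where $f_u=\tilde h_{W_u,D}-\tilde h_{W,D}$ and $|\mathbb Er|\le C\|D\|_F^2$. We have
$$\mathbb E[f_u\phi_W]=(\mathcal C_{W,W_u}-\mathcal C_{W,W})D,\qquad \|f_u\|_{L^2}^2=\langle D,(\mathcal C_{W_u,W_u}-2\mathcal C_{W,W_u}+\mathcal C_{W,W})D\rangle.$$
Lemma 1 therefore gives
$$N(\mathbb E[f_u\phi_W])\le C\gamma N(D),\qquad\|f_u\|_{L^2}\le C\sqrt\gamma\,\|D\|_F. \tag{11}$$
Apply Lemma 2 and Lemma 6(2) to $f_u/\|D\|_F\in\mathcal F$ to obtain
$$N(\mathcal L_Wf_u)\le C\gamma N(D)+C(\sqrt\gamma+\varepsilon)\,\varepsilon\|D\|_F.$$
Since $\|D\|_F\le\sqrt k\|D\|\le2\gamma\sqrt k$, Lemma 6(3) gives $|\mathbb Er|\,\|\mathcal L_W1\|_\bullet\le C\gamma\|D\|_\bullet$ for both norms in (2). Substitute these bounds in (1). ∎

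## Appendix B. Supplementary lemmas for the construction

We use the notation of Section 3.2, with $W=W^0$ and $\eta=\sqrt{dk/n}$. By (5) and the range of $n$,
$$\eta\sqrt k\asymp\gamma^{-3/2},\qquad\mu\asymp\sqrt{\gamma d/n}\asymp\frac1{k\gamma},\qquad k\mu^2\asymp\frac\mu\gamma\asymp\gamma\eta^2,\qquad k^{-1/2}\le\eta. \tag{12}$$
We write $Y\lesssim b$ if $Y\le\ell^Cb$ outside an event of probability $O(1/n)$, simultaneously for all indices involved. The exponent does not depend on $C_*$.

We use two inequalities from [15] for independent matrices $Y_i$ with dimensions at most $n$ and norms at most $L$.

* *Bernstein.* If the $Y_i$ are centered and $\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\le v^2$, then $\|\sum Y_i\|\lesssim v+L$.
* *Chernoff.* If the $Y_i$ are positive semidefinite, then $\|\sum Y_i\|\lesssim\|\sum\mathbb EY_i\|+L$.

Before applying Bernstein's inequality, we set each unbounded summand to zero on an event of probability $n^{-C}$ outside which the indicated bounds hold. All second moments are $n^{O(1)}$, so this changes the means negligibly.

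Let $\Gamma'$ be an independent copy of $\Gamma$, and define
$$\Xi^0=(I-\hat A\hat A^\top)\Xi+\hat A\Gamma',\qquad X^0=[Z,\Xi^0],\qquad\Delta=X-X^0.$$
Given $Z$, the matrices $\Xi^0$ and $\Gamma$ are independent and standard Gaussian. Hence $X^0$ is a standard Gaussian sample *independent of $H$*. Its rows are denoted $x_i^0$, and we put $r_i^0=r(x_i^0)$.

**Lemma 8.** *We have $\|\Delta\|\lesssim\sqrt d$, $|\Delta_{ij}|\lesssim\sqrt{k/n}$, and*
$$|(\Delta H)_{iq}-\mu A_{iq}|\lesssim\mu\sqrt\gamma\qquad(q\in Q).$$

*Proof.* The rows of $A$ are independent, have second moment $\nu I$, and have squared norm $\lesssim k\gamma$. Bernstein's inequality gives $\|A^\top A/(n\nu)-I\|\lesssim\sqrt{k/n}$. So the rows $\hat a_i$ of $\hat A$ have norm $\lesssim\sqrt{k/n}$, and the entries of $\hat A-A/\sqrt{n\nu}$ are $\lesssim k/n$. The nonzero block of $\Delta$ is $\hat A(\Gamma-\Gamma')$, which gives the first two claims.

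The columns $Q$ of $\Delta H$ form the matrix
$$\gamma\lambda\hat A+\gamma\hat A\big((\Gamma\Gamma^\top)^{1/2}-\lambda I\big)-\gamma\hat A\Gamma'U.$$
The map $\Gamma\mapsto(\Gamma\Gamma^\top)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [16]. Given $Z$, the $(i,q)$ entries of the last two terms are therefore centered and subgaussian at scale $C\gamma\|\hat a_i\|$. The total error is
$$\lesssim\gamma\sqrt{k/n}+\gamma\sqrt d\,k/n\le2\gamma\sqrt{d/n}\asymp\mu\sqrt\gamma.\qquad∎$$

**Lemma 9.** *For all $i$, we have $\big|r(x_i)-r_i^0+2|z_{i1}|\big|\lesssim\sqrt\gamma$.*

*Proof.* Fix $i$. For $q\in Q$, put $\zeta_q=|z_{iq}|$ and $\tau_q=\operatorname{sign}(z_{iq})(XH)_{iq}$. Define $\tau_q^0$ in the same way from $X^0$. The $\tau_q^0$ are independent $\mathcal N(0,\gamma^2)$ variables, independent of $Z$. By (1),
$$r(x_i)=2\sum_{q\in Q}\varrho(\zeta_q,\tau_q),\qquad r_i^0=2\sum_{q\in Q}\varrho(\zeta_q,\tau^0_q),$$
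where $\varrho(\zeta,\tau)=\zeta\,\mathbb 1\{\zeta+\tau<0\}$ in setting (a) and $\varrho(\zeta,\tau)=(-\zeta-\tau)_+$ in setting (b). Ties $\zeta+\tau=0$ may be broken either way. In both settings, $\varrho$ is nonincreasing in $\tau$ and
$$0\le\varrho(\zeta,\tau)\le|\tau|\,\mathbb 1\{\zeta\le|\tau|\}. \tag{13}$$

Let $\beta=\ell^C\mu\sqrt\gamma$ strictly exceed the error in Lemma 8. Put
$$b_q^\pm=\mu|z_{i1}|\,\mathbb 1\{\zeta_q\le\gamma\}\pm\beta,\qquad Y_q^\pm=\varrho(\zeta_q,\tau_q^0+b_q^\pm)-\varrho(\zeta_q,\tau_q^0).$$
On the event of Lemma 8, monotonicity places $r(x_i)-r_i^0$ between $2\sum_qY_q^+$ and $2\sum_qY_q^-$.

To estimate these sums, condition only on $z_{i1}$, with $|z_{i1}|\le\ell$. For each sign, the $Y_q^\pm$ are then independent. For large $C_*$, (12) gives $|b_q^\pm|\le b_0:=2\ell\mu\le\gamma$.

*Means.* Let $G(\zeta,b)=\mathbb E\varrho(\zeta,\tau^0_q+b)$. Then $-\partial_bG$ equals $(\zeta/\gamma)\varphi((\zeta+b)/\gamma)$ in (a) and $\Phi(-(\zeta+b)/\gamma)$ in (b). So $-\partial_bG(\zeta,0)=\psi(\zeta/\gamma)$, and $|\partial_b^2G|\le C\gamma^{-1}e^{-\zeta/\gamma}$ for $|b|\le\gamma$. Taylor's formula, (5) and (12) give
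$$\sum_q\mathbb EY_q^\pm=-m\mu\kappa|z_{i1}|+O(m\gamma\beta+mb_0^2)=-|z_{i1}|+O(\ell^C\sqrt\gamma).$$

*Fluctuations.* In (a), $|Y_q^\pm|\le(|\tau_q^0|+\gamma)\mathbb 1\{|\zeta_q+\tau_q^0|\le b_0\}$. In (b), $|Y_q^\pm|\le b_0\mathbb 1\{\zeta_q\le|\tau_q^0|+\gamma\}$. Since $\zeta_q$ has bounded density, both bounds give $\mathbb E(Y_q^\pm)^2\le Cb_0\gamma^2$. The total variance is $O(\ell\gamma)$, and each term is $\lesssim\gamma$. Bernstein's inequality completes the proof. ∎

**Lemma 10.** *We have $\|\mathcal L_Wr^0\|_\varepsilon\lesssim\sqrt\gamma+\eta$.*

*Proof.* Given $H$, each $r_i^0$ is a sum of $m$ independent terms. By (13), each term has mean $O(\gamma^2)$, variance $O(\gamma^3)$ and size $\lesssim\gamma$. Write $r_i^0=\bar r+\tilde r_i$, where $\bar r$ is the mean. Then $\bar r\le Ck\gamma^2$ and $|\tilde r_i|\lesssim\sqrt{k\gamma^3}\asymp1/\eta$. By Lemma 6(3) and (12),
$$\bar r\,\|\mathcal L_W1\|_\varepsilon\lesssim\gamma^2+\eta\sqrt k\,\gamma^2\lesssim\sqrt\gamma.$$

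Let $S=\operatorname{sign}(XW)$, $S^0=\operatorname{sign}(X^0W)$ and $R=\operatorname{diag}(\tilde r)$. Then
$$\mathcal L_W\tilde r=\hat\Sigma_W^{-1}(a\mathbf 1^\top+M_1+M_2+M_3),$$
where
$$a=\frac{X^\top\tilde r}n,\qquad M_1=\frac{X^{0\top}RS^0}n,\qquad M_2=\frac{\Delta^\top RS^0}n,\qquad M_3=\frac{X^\top R(S-S^0)}n.$$
By Lemma 6(1), it suffices to bound $\|a\|$ and each $\|M_j\|_\varepsilon$. The columns of $W$ are orthogonal. So, given $H$, the entries of $X^0W$ are independent Gaussians of variance at least one. We also have $\|X\|,\|S^0\|\lesssim\sqrt n$.

*The terms $a$, $M_1$ and $M_2$.* Given $H$, the matrix $M_1$ is an average of independent matrices. Its mean has norm $O(\gamma^2)$ by (11). Each summand has norm $\lesssim\sqrt{dk}/\eta$ and matrix variance $\lesssim d/\eta^2$. Since $\eta^{-1}\sqrt{d/n}=k^{-1/2}$, Bernstein's inequality gives $\|M_1\|\lesssim\gamma^2+k^{-1/2}$.

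The same argument gives $\|X^{0\top}\tilde r\|/n\lesssim k^{-1/2}$. Here the mean vanishes because $r$ is even. The bound $\|\Delta\|\lesssim\sqrt d$ then yields $\|a\|,\|M_2\|\lesssim k^{-1/2}$. Every $d\times k$ matrix satisfies $\|M\|_\varepsilon\lesssim\eta\sqrt k\|M\|$, so
$$\|a\|+\|M_1\|_\varepsilon+\|M_2\|_\varepsilon\lesssim\sqrt\gamma+\eta.$$

*The Frobenius norm of $M_3$.* The $(i,j)$ entry of $S-S^0$ is nonzero only if $|(X^0W)_{ij}|\le|(\Delta W)_{ij}|$. By Lemma 8, the right side is zero for $j=1$, is $\lesssim\mu$ for $j\in Q$, and is $\lesssim\sqrt{k/n}$ otherwise. Binomial tail bounds show that the support $T$ of each column of $S-S^0$ has size $\lesssim\sqrt{dn}$. By (8), the corresponding column of $M_3$ has norm at most
$$\frac2n\|X_T\|\sqrt{|T|}\,\|R\|\lesssim\frac{\sqrt{dn}}{n\eta}=k^{-1/2}.$$
Hence $\varepsilon\|M_3\|_F\lesssim\eta$.

*The spectral norm of $M_3$.* In the block of $S-S^0$ with columns in $Q$, every column has $\lesssim n\mu$ nonzero entries and every row has $\lesssim k\mu$. The squared spectral norm is at most the product of the largest absolute row and column sums. So this block has norm $\lesssim\mu\sqrt{nk}$.

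For $j>m+1$ we have $w_j=e_j$. Given $Z$, these columns of $S-S^0$ are independent, because each depends on one column of $\Xi$ and the matching column of $\Gamma'$. Each is a difference of two Rademacher vectors, so its second-moment matrix is at most $4I_n$. Set a column to zero if its squared norm exceeds $\ell^C\sqrt{dn}$. By the preceding step, with high probability this changes no column. Chernoff's inequality bounds the squared norm of this block by $\ell^C(k+\sqrt{dn})$.

Combining the two blocks and using (12),
$$\|M_3\|\lesssim\frac{\|S-S^0\|}{\eta\sqrt n}\lesssim\frac{\mu\sqrt k+(d/n)^{1/4}}\eta\asymp\sqrt\gamma+\gamma^{3/4}.\qquad∎$$
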